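\documentclass[pre,preprint]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\ord{{\cal O}}
\def\ep{\epsilon}
\def\La{\Lambda}
\def\Acc{{\rm Acc}}
\def\Rng{{\rm Rng}}
\def\Size{{\rm Size}}
\def\Pos{{\rm Pos}}
\def\nil{{\rm nil}}

\begin{document}

\title{Exact parallel dynamics for the Bak-Sneppen model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Machta and Li argued, from simulations and scaling assumptions, that a Bak-Sneppen history of length $T$ can be generated in a parallel time close to $\log^2 T$. We prove that expected time $\ord(\log T)$ suffices, with polynomially many processors, on every finite graph and independently of its size. The history has exactly the correct distribution. The machine is a concurrent-write PRAM with real arithmetic, and the initial values are independent and uniform, possibly above site-dependent thresholds. For periodic lattices and other Cayley graphs with $N$ sites, a second exact algorithm takes, with high probability, time $\ord(\log^4 NT)$ and a total work within a polylogarithmic factor of the size of the output. Neither algorithm uses the critical value or any scaling hypothesis. In contrast, sampling from a prescribed initial configuration on a general graph is P-hard, and predicting standard dynamics is P-complete even in one dimension, a case that Machta and Li left open.
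\end{abstract}

\maketitle

\section{Introduction}

In the Bak-Sneppen model~\cite{BaSn,PaMaBa} every site of a graph holds a random number, and at each step the smallest number and the numbers next to it are drawn afresh. The model is a standard example of self-organized criticality. Its activity comes in avalanches, which are built from smaller avalanches, and the location of each step depends on the outcome of the earlier ones.

Machta and Li~\cite{MaLi} asked how many parallel steps are needed to generate a history of $T$ steps. Their main result is an algorithm that pastes avalanches together at a sequence of levels approaching the critical value $f_c$. They concluded that its average running time is polylogarithmic, and close to $\log^2 T$. The evidence consists of one-dimensional simulations, scaling laws, and an assumed tail for the number of small avalanches that make up a larger one. These are pasted one after another, so the tail matters. As the authors point out, a power law would invalidate the conclusion.

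In this paper we prove a stronger result, with different algorithms. The initial values are independent and uniform, possibly above site-dependent thresholds, and the computer is the PRAM described in Sec.~\ref{sec:comp}. Theorem~\ref{th:log} states that on any graph with $N$ sites a history can be sampled exactly in expected time $\ord(\log T)$ by polynomially many processors. Theorem~\ref{th:work} states that on a periodic lattice, or any finite Cayley graph, an exact sample takes time $\ord(\log^4 NT)$ and nearly linear work with high probability. Both hold for all $N$ and $T$, so they cover the transient as well as the stationary state.

The first algorithm rests on a representation in which every step that is called for by an earlier step does eventually take place. The occurrence of a step then has a short derivation, and short derivations can be found in logarithmic time. The second algorithm keeps the level-by-level organization of Ref.~\cite{MaLi}. A convexity property allows it to choose its own levels so that pasting is a subcritical branching process and almost no work is thrown away.

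Fast parallel algorithms are known for Eden growth and invasion percolation~\cite{MaGr}. One-dimensional sandpiles can be predicted in polylogarithmic time~\cite{MoNi}, and Miltersen improved this to logarithmic time~\cite{Mi}. For the Bak-Sneppen model we know of no earlier proof of a polylogarithmic bound. The structure of its avalanches, on the other hand, has been studied closely, and we rely on that work. Maslov found an exact equation for their dependence on the level~\cite{Mas,MDM}. Meester and Znamenski introduced a self-similar graphical representation~\cite{MZ03,MZ04}, and the random tree of Sec.~\ref{sec:model} is that representation iterated. H\'enard has recently used the same hierarchy to study the stationary state on $\mathbb Z^d$~\cite{He}. His results are not needed here.

\subsection*{Summary}
Section~\ref{sec:comp} fixes the model of computation and recalls how derivations are found in parallel. Section~\ref{sec:model} represents histories by a random tree. The logarithmic time algorithm is given in Sec.~\ref{sec:par} and the algorithm with nearly linear work in Sec.~\ref{sec:work}. Section~\ref{sec:pc} contains the two hardness results, and Sec.~\ref{sec:conc} discusses what remains open.

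\section{Computational complexity}
\label{sec:comp}

As in Ref.~\cite{MaLi}, we use the concurrent read, concurrent write parallel random access machine (PRAM). Since a history consists of real numbers, a memory cell may hold a real. In one step a processor can draw a uniform random real, compare or do arithmetic, take a logarithm or an exponential, or round a number of polynomial size. The word {\em exact} refers to this model. A version for Boolean circuits is noted at the end of Sec.~\ref{sec:par}. {\em Work} is the total number of operations.

With polynomially many processors, the OR or the minimum of a list takes constant time. Prefix sums and sorting of $n$ items take time $\ord(\log n)$ and work $\ord(n\log n)$~\cite{GiRy,Cole}. For P-completeness see Ref.~\cite{GHR}.

Consider a set of $n$ {\em statements}, some of which are {\em axioms}, together with {\em rules} of the form $P\Leftarrow Q\wedge Q'$. A {\em derivation} is a binary tree of statements that has axioms at its leaves and a rule at each internal node. The following lemma is known~\cite{Ru,UVG,GiRy}. We include the proof because we need the time to be independent of $n$.

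\begin{lemma}\label{lem:der}
For $m\geq2$, in time $\ord(\log m)$ with $n^{\ord(1)}$ processors one can compute a set of derivable statements that includes every statement having a derivation with at most $m$ leaves.
\end{lemma}

\begin{proof}
Keep a set of known statements, initially the axioms, and a set of known implications, initially all $P\Rightarrow P$. A round has two parts, each applied in constant time to all rules $S\Leftarrow Q\wedge Q'$, with the premises in either order. First, if $Q$, $Q'$ and $S\Rightarrow P$ are known, then $P$ becomes known. Second, if $Z\Rightarrow Q$, $Q'$ and $S\Rightarrow P$ are known, then $Z\Rightarrow P$ becomes known. Only derivable statements become known.

A derivation of $Z\Rightarrow P$ is a tree with root $P$ and one distinguished leaf $Z$, which need not be an axiom. The size of a tree is its number of undistinguished leaves. We claim that after round $k$ all statements with derivations of size at most $2^k$ are known, as are all implications with derivations of size less than $2^k$. This is true for $k=0$.

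In a derivation of a statement with size in $(2^k,2^{k+1}]$, take a lowest node $S$ whose subtree has size greater than $2^k$. Its two subtrees have size at most $2^k$ and the part above it has size less than $2^k$. The first part of round $k+1$ therefore succeeds. In a derivation of an implication with size in $[2^k,2^{k+1})$, take the lowest ancestor $S$ of $Z$ whose subtree has size at least $2^k$. The subtree below $S$ containing $Z$ and the part above $S$ have size less than $2^k$. The other subtree has size less than $2^{k+1}$, so its root is known after the first part of the round. The second part therefore succeeds.
\end{proof}

\section{Bak-Sneppen model}
\label{sec:model}

Let $V$ be a set of $N$ sites, and for each site $v$ let $\Gamma(v)\subseteq V$ be a set containing $v$. On a graph, $\Gamma(v)$ consists of $v$ and its neighbors, but no symmetry is required. At step $t=1,2,\ldots$ the site $v_t$ holding the smallest value $f_t$ is selected, and the sites of $\Gamma(v_t)$ are {\em renewed} with independent values.

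Only the order of the values matters. Until Sec.~\ref{sec:pc} we apply the map $x\mapsto-\log(1-x)$, so that new values are exponential with mean one, written ${\rm Exp}(1)$. The initial values are independent, with distribution
\begin{equation}\label{eq:init}
c_w+{\rm Exp}(1)\quad\text{at site } w,
\end{equation}
where the {\em thresholds} $c_w\geq0$ are part of the input. The usual uniform initial condition is $c=0$.

A {\em history} of length $T$ consists of the initial values and, for each $t\leq T$, the site $v_t$ and the new values. The {\em trace} is the sequence of pairs $(v_t,f_t)$. We assume $T\geq2$.

\subsection{Conditional dynamics}

It is enough to sample the trace. This observation underlies the conditional dynamics of Ref.~\cite{MaLi} and the locking thresholds of Ref.~\cite{MZ04}.

\begin{lemma}\label{lem:cond}
Given the first $t$ entries of the trace, the values written at times $0,\ldots,t$ are independent. Consider one written at site $w$ at time $u$, and let $u'$ be the first renewal of $w$ in $(u,t]$, or $t$ if there is none. If $u'>u$ and $v_{u'}=w$, the value is $f_{u'}$. Otherwise its distribution is
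$\max(c,f_{u+1},\ldots,f_{u'})+{\rm Exp}(1)$,
where $c=c_w$ if $u=0$ and $c=0$ if $u>0$.
\end{lemma}

\begin{proof}
The sites $v_1,\ldots,v_t$ determine which values are present at each step. The given trace occurs exactly when each value equals $f_k$ if it is selected at step $k$, and exceeds $f_k$ at every other step $k$ at which it is present. These are separate conditions on independent variables, and the exponential distribution is memoryless.
\end{proof}

In particular, the current value at $w$ has distribution $c_w(t)+{\rm Exp}(1)$, where $c_w(0)=c_w$ and
\begin{equation}\label{eq:cond}
c_w(t)=\begin{cases}0 & \text{if } w\in\Gamma(v_t),\\ \max(c_w(t-1),f_t) & \text{otherwise.}\end{cases}
\end{equation}
Thus $(v_{t+1},f_{t+1})$ is distributed as the lowest point $(w,s)$ with $s>c_w(t)$ in a fresh Poisson process on $V\times(0,\infty)$. All our Poisson processes have rate one at each site. We call this rule {\em conditional dynamics}. If it is also known that $f_{t+1}>B$, the rule remains correct once all thresholds below $B$ are raised to $B$.

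A step of conditional dynamics, and the passage from the trace to the history, each take constant time with polynomially many processors. If $|\Gamma(v)|\leq\Delta$ for all $v$, each can also be done in time $\ord(\log NT)$ and work $\ord((N+\Delta T)\log NT)$. For the history, sort the renewals by site and time, and tabulate the maxima of $f$ over intervals whose lengths are powers of two.

By carrying out the first step directly, we may assume from now on that some initial threshold is zero. Then some threshold is zero at all times, and
\begin{equation}\label{eq:tail}
\Pr(f_t>B)\leq e^{-B}\quad\text{for all } t.
\end{equation}

\subsection{The avalanche tree}

Build a random tree whose root has level $\infty$. The children of a node of level $\ell$ are the points $(w,s)$ of an independent Poisson process on $V\times(0,\ell)$. Such a child has {\em site} $w$ and {\em level} $s$. We write $v(\beta)$ for the site of $\beta$. The subtree of a node of level $s$ has mean size $e^{Ns}$ and so is finite. Let $\prec$ be the depth-first order in which a node precedes its descendants and siblings are taken by increasing level.

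Proceeding in this order, we say that a node $\beta$ with parent $\alpha$ {\em fires} if either
\begin{itemize}
\item[(F1)] $v(\beta)\in\Gamma(v(\gamma))$ for some fired non-root node $\gamma$ with $\alpha\preceq\gamma\prec\beta$, or
\item[(F2)] $\alpha$ is the root and the level of $\beta$ exceeds $c_{v(\beta)}$.
\end{itemize}
The node $\gamma$ in (F1) lies in the subtree of $\alpha$. By induction, all non-root ancestors of a fired node are fired.

The {\em avalanche} of a non-root node $\alpha$ is the ordered list of nodes obtained by declaring $\alpha$ fired and applying (F1) in its subtree. It is called a $b$-avalanche if $\alpha$ has level $b$. Its {\em range} is the union of the sets $\Gamma(v(\gamma))$ over its nodes $\gamma$. If $\alpha$ fires, its avalanche is exactly the list of fired nodes in its subtree. The next lemma is the representation of Ref.~\cite{MZ03} in the form that we need.

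\begin{lemma}\label{lem:tree}
The sites and levels of the fired nodes, in the order $\prec$, have the distribution of the trace.
\end{lemma}

\begin{proof}
Read each Poisson process upward, descending whenever a fired node is found. Suppose the $t$-th fired node has just been found. Let $\gamma_0,\ldots,\gamma_k$ be the path to it from the root, with levels $\infty=s_0>\cdots>s_k$, and put $s_{k+1}=0$. For $t=0$ take $k=0$. The unread part of the process of $\gamma_i$ lies in $V\times(s_{i+1},s_i)$. By the strong Markov property, these parts together form a Poisson process on $V\times(0,\infty)$ that is independent of everything read so far. The next fired node is its lowest point that fires.

Define $c_w(t)$ by Eq.~(\ref{eq:cond}) from the nodes fired so far. Consider a point $(w,s)$ with $s_{i+1}<s<s_i$ such that no lower point fires. It suffices to show that it fires exactly when $s>c_w(t)$. Note that all nodes fired after $\gamma_i$ so far have level at most $s_{i+1}$.

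If $w$ was renewed by $\gamma_i$ or by a later fired node, then the point fires and $c_w(t)\leq s_{i+1}<s$. If it was not and $i\geq1$, then the point does not fire and $c_w(t)\geq s_i>s$. If it was not and $i=0$, then $c_w(t)=\max(c_w,s_1)$ and the claim follows from (F2).
\end{proof}

\section{Parallel Bak-Sneppen dynamics}
\label{sec:par}

\begin{theorem}\label{th:log}
Fix an integer $a\geq1$. There is a PRAM algorithm with $(NT)^{\ord(1)}$ processors that, given any sets $\Gamma(v)\ni v$, any thresholds and any $T\geq2$, samples exactly a history of length $T$ from the initial condition~(\ref{eq:init}). Its running time is $\ord(\log T)$, both in expectation and with probability at least $1-(NT)^{-a}$. The constants depend only on $a$.
\end{theorem}

The tree is far too large to generate. We first fold it into a structure of polynomial size, and then find its first $T$ fired nodes by applying Lemma~\ref{lem:der} twice.

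\subsection{Folding the tree}
\label{sec:fold}

Let $B=\lceil(a+1)\log NT\rceil+2$ and $M=3(NT)^{a+2}$. Generate independent Poisson processes on $V\times(0,B)$, called {\em tables} $0,\ldots,M$. Give every point an independent uniform {\em pointer} in $\{1,\ldots,M\}$.

In the {\em folded tree}, the children of the root are the points of table $0$. The children of a point with level $s$ and pointer $m$ are the points of table $m$ with level below $s$. This tree is finite, since levels decrease. A point may occur at many nodes, but it always has the same subtree and hence the same avalanche. Firing is defined as before.

Suppose we have the first $T$ fired nodes of the folded tree, or all of them if there are fewer. We obtain a trace as follows.
\begin{enumerate}
\item If two of these nodes carry the same pointer, keep the list up to and including the first node whose pointer is a repetition, and continue by conditional dynamics.
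\item If no pointer is repeated but there are fewer than $T$ nodes, continue by conditional dynamics with the thresholds raised to at least $B$.
\item Otherwise, keep the list as it is.
\end{enumerate}

The result has exactly the right distribution. To see this, read the folded tree as in the proof of Lemma~\ref{lem:tree}, looking at a pointer only when its node fires. Until a pointer is repeated, each fired node opens an unread table, so that proof applies. It shows that the list follows conditional dynamics and ends when the next value would exceed $B$. Up to the first repetition, each pointer read is uniform and independent of the past. Cases 1 and 2 therefore continue with the correct conditional distribution.

Case 1 has probability at most $T^2/M$. By Eq.~(\ref{eq:tail}), case 2 has probability at most $Te^{-B}$. Both bounds are at most $(NT)^{-a}/3$. Conditional dynamics takes time $\ord(T)$, so these cases add $\ord(1)$ to the expected time. Which case holds can be decided in constant time.

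To generate the tables, divide $(0,B)$ into intervals of length $\eta$ and give each interval to a processor. The processor draws the levels in its interval at total rate $(M+1)N$, and assigns to each a uniform table, site and pointer. Choose the integer $1/\eta=(NT)^{\ord(1)}$ so that $x=(M+1)N\eta$ satisfies $x\leq1/2$ and $Bx^2/\eta\leq(NT)^{-a}/3$. The largest number $k$ of points in one interval then satisfies
\[
\Pr(k\geq j)\leq Bx^j/\eta\leq 2^{2-j}(NT)^{-a}/3\qquad(j\geq2).
\]
The points fit in an array with $kB/\eta$ places. When $k\geq2$, the computation below is slowed by a factor $k^{\ord(1)}$, and this factor has bounded expectation.

It remains to find the first $T$ fired nodes from the tables in time $\ord(\log T)$. This part of the algorithm is deterministic.

\subsection{Parallel algorithm for the fired nodes}

For each point $\alpha$ and child $\beta$, let $\Acc(\alpha,\beta)$ state that $\beta$ belongs to the avalanche of $\alpha$. When $\alpha$ is the root, it states that $\beta$ fires. For each point $\alpha$ and site $w$, let $\Rng(\alpha,w)$ state that $w$ is in the range of the avalanche of $\alpha$.

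The axioms are $\Rng(\alpha,w)$ for $w\in\Gamma(v(\alpha))$, and $\Acc(\alpha,\beta)$ whenever $v(\beta)\in\Gamma(v(\alpha))$ or (F2) holds. The rules, for children $\beta'\prec\beta$ of $\alpha$ in the first line and any child $\beta$ in the second, are
\begin{align}
\Acc(\alpha,\beta)&\Leftarrow\Acc(\alpha,\beta')\wedge\Rng(\beta',v(\beta)),\label{eq:r1}\\
\Rng(\alpha,w)&\Leftarrow\Acc(\alpha,\beta)\wedge\Rng(\beta,w).\label{eq:r2}
\end{align}
There are polynomially many statements, and by (F1) and (F2) every derivable statement is true.

Let $t_\gamma$ be the position of a fired node $\gamma$ in the list of fired nodes, and let the root have position $0$.

\begin{lemma}\label{lem:short}
(i) If $\beta$ is a fired child of $\alpha$, then $\Acc(\alpha,\beta)$ has a derivation with at most $2(t_\beta-t_\alpha)-1$ leaves.
(ii) If $\gamma$ is a fired node in the subtree of a non-root node $\alpha$ and $w\in\Gamma(v(\gamma))$, then $\Rng(\alpha,w)$ has a derivation with at most $2(t_\gamma-t_\alpha)+1$ leaves.
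\end{lemma}

\begin{proof}
Use induction on the difference of the positions, treating (i) before (ii) for each difference. Axioms satisfy the bounds.

If the statement in (i) is not an axiom, the node $\gamma$ provided by (F1) lies in the subtree of a fired child $\beta'\prec\beta$ of $\alpha$. Rule~(\ref{eq:r1}) gives a derivation with at most
\[
[2(t_{\beta'}-t_\alpha)-1]+[2(t_\gamma-t_{\beta'})+1]=2(t_\gamma-t_\alpha)
\]
leaves, and $t_\gamma<t_\beta$. If the statement in (ii) is not an axiom, then $\gamma$ lies in the subtree of a fired child of $\alpha$. Rule~(\ref{eq:r2}) and the same sum give the bound.
\end{proof}

Apply Lemma~\ref{lem:der} with $m=2T$, and call $(\alpha,\beta)$ an {\em edge} if $\Acc(\alpha,\beta)$ is found. Let $\cal T$ be the part of the folded tree that is reached from the root along edges. All its non-root nodes are fired, and by Lemma~\ref{lem:short} it contains the first $T$ fired nodes. These are therefore the first $T$ non-root nodes of $\cal T$.

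\subsection{Parallel algorithm for their order}

The tree $\cal T$ may still be exponentially large. For an edge $\sigma=(\alpha,\beta)$, let $\sigma^{\downarrow}$ be the edge from $\beta$ whose endpoint has the lowest level. Let $\sigma^{+}$ be the next edge from $\alpha$ after $\sigma$, in order of level. Either is $\nil$ if it does not exist, and both are found in constant time.

Let $\Size(\sigma,i)$ state that the subtrees in $\cal T$ of $\beta$ and of its later siblings contain $i$ nodes in all. Let $\Pos(\sigma,t)$, for $\sigma\neq\nil$, state that the $t$-th non-root node of $\cal T$ is entered along $\sigma$. All integers are restricted to be at most $T$. The axioms are $\Size(\nil,0)$ and $\Pos(\sigma_1,1)$, where $\sigma_1$ is the lowest edge from the root, if there is one. The rules are
\begin{align*}
\Size(\sigma,1+i+j)&\Leftarrow\Size(\sigma^{\downarrow},i)\wedge\Size(\sigma^{+},j),\\
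\Pos(\sigma^{\downarrow},t+1)&\Leftarrow\Pos(\sigma,t)\wedge\Size(\nil,0),\\
\Pos(\sigma^{+},t+1+i)&\Leftarrow\Pos(\sigma,t)\wedge\Size(\sigma^{\downarrow},i).
\end{align*}
They produce only true statements. By induction, a true statement $\Size(\sigma,i)$ has a derivation with $i+1$ leaves. Every node after the first is either a first child or the next sibling of an earlier node, so a true statement $\Pos(\sigma,t)$ has a derivation with $t$ leaves. A second application of Lemma~\ref{lem:der} thus lists the required nodes in time $\ord(\log T)$. Section~\ref{sec:fold} turns this list into a trace, and Lemma~\ref{lem:cond} turns the trace into a history. This proves Theorem~\ref{th:log}.

Real arithmetic is not the source of the speed. Suppose that $c=0$ and that only the sites $v_1,\ldots,v_T$ are wanted, up to a total variation error $\ord((NT)^{-a})$. We may then ignore cases 1 and 2 and assume $k\leq1$, so that levels are compared by comparing their intervals. The content of each interval can be drawn, to inverse polynomial accuracy, from $\ord(\log NT)$ fair bits by a table lookup. All remaining operations are Boolean. The sites are therefore generated by a circuit of polynomial size and depth $\ord(\log T)$, with gates of unbounded fan-in.

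\section{Parallel dynamics with nearly linear work}
\label{sec:work}

The algorithm above examines many avalanches that are never used. Translation invariance makes it possible to build an avalanche first and decide later where it goes. In this section $V$ is a group with identity $e$ and unit-cost multiplication, and $\Gamma(v)=v\Gamma$ for a set $\Gamma\ni e$ with $\Delta$ elements. For a periodic lattice in $d$ dimensions, $\Delta\leq2d+1$. A history contains $N+\Delta T$ values.

\begin{theorem}\label{th:work}
Fix an integer $a\geq1$. There is a PRAM algorithm that, for any such finite group and set $\Gamma$, any thresholds and any $T\geq2$, samples exactly a history of length $T$ from the initial condition~(\ref{eq:init}). With probability at least $1-(NT)^{-a}$ it takes time $\ord(\log^4NT)$ and work $(N+\Delta T)\log^{\ord(1)}NT$. The constants depend only on $a$.
\end{theorem}

Throughout the proof, $\La=\lceil C\log NT\rceil$ and $\ep=1/\La$, where $C$ is a sufficiently large constant depending on $a$.

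\subsection{Stopped avalanches}

{\em Mark} each non-root node independently with probability $1/T$. A list of nodes is {\em stopped} by deleting everything after its first mark, if it has one. Let $p(b)$ be the probability that a $b$-avalanche contains a mark. Then $p$ is nondecreasing and $p(0)=1/T$. Let $q_b(R)$ be the probability that a $b$-avalanche at $e$ is unmarked and has range $R$, and put $r(b)=\sum_R|R|\,q_b(R)$.

\begin{lemma}\label{lem:convex}
The function $1/p$ is convex, and for all $b,s\geq0$,
\begin{equation}\label{eq:tangent}
p(b)/p(s)\geq1+(b-s)\,r(b).
\end{equation}
\end{lemma}

\begin{proof}
Raising the level of a node from $b$ to $b+h$ gives it a new child with probability $\ord(h)$, and two new children with probability $\ord(h^2)$. In particular, the distribution of the avalanche is Lipschitz in $b$ in total variation. A single new child at $w$ fires exactly when $w$ lies in the current range. It then appends an independent avalanche, whose distribution is within $\ord(h)$ of that of a $b$-avalanche at $w$. Hence $p$ and $r$ are continuously differentiable, with
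\begin{align*}
p'&=\sum_Rq_b(R)\,|R|\,p=rp,\\
r'&=\sum_Rq_b(R)\sum_{w\in R}\Big(\sum_{R'}q_b(R')\,|R\cup wR'|-|R|\Big)\leq r^2 .
\end{align*}
The inequality uses $|R\cup wR'|\leq|R|+|R'|$ and $\sum_{R'}q_b(R')\leq1$. Therefore $(1/p)'=-r/p$ and $(1/p)''=(r^2-r')/p\geq0$. Equation~(\ref{eq:tangent}) says that $1/p$ lies above its tangent at $b$.
\end{proof}

The identity $p'=rp$ is the Laplace transform of Maslov's equation~\cite{Mas,MDM}. The bound $r'\leq r^2$ is analogous to the susceptibility inequality of Aizenman and Newman for percolation~\cite{AN}.

\subsection{Parallel pasting}
\label{sec:paste}

Fix $b<b'$ and put $\delta=b'-b$ and $\mu=\delta\,r(b)$. Suppose we have a {\em supply} of independent stopped $b$-avalanches at $e$. An {\em avalanche job} builds a stopped $b'$-avalanche at $e$. A {\em trace job} extends a stopped trace from level $b$ to level $b'$. Here the {\em trace at level $b$} is the part of the trace before its first value above $b$. It is produced by the children of the root with levels below $b$.

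Each job has its own tree, with a {\em top} node of level $b'$ that we count as fired. In a trace job the top is the root, with its children above $b'$ removed. Call a node {\em upper} if its level exceeds $b$. The {\em block} of a non-root upper node $\gamma$ is the $b$-avalanche formed by $\gamma$ and its children below $b$. The block of the root is the trace at level $b$. Given the upper nodes, the blocks are independent, and each non-root block is a translate of a $b$-avalanche at $e$.

Call a fired upper node {\em needed} if no earlier fired upper node has a marked block. The output of the job is the concatenation, in the order $\prec$, of the stopped blocks of the needed nodes. The first entry of a non-root block carries the level of its upper node.

For upper nodes $\gamma\prec\gamma'$, draw an {\em arrow} from $\gamma$ to $\gamma'$ if the following three conditions hold: the block of $\gamma$ is unmarked, its range contains $v(\gamma')$, and the parent of $\gamma'$ is $\gamma$ or an ancestor of $\gamma$. If the block of the root is unmarked, also draw arrows from the root to its upper children that satisfy (F2). By the firing rule, an arrow from a fired node leads to a fired node. Conversely, every needed node other than the top receives an arrow from a needed node. Indeed, either (F2) applies, or the node provided by (F1) lies in the block of an earlier fired upper node in the subtree of the parent, and that block is unmarked.

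A job explores its arrows in rounds, subject to a cap $U$. Initially the top is {\em pending}. One round consists of the following steps.
\begin{enumerate}
\item {\em Open} the first $U$ pending nodes in the order $\prec$, or all of them if there are fewer. Each opened non-root node takes the next unused member of the supply, translated to its site, as its stopped block.
\item Find the arrows leaving these nodes. This requires the upper children of certain nodes at certain sites. Each such one-site Poisson process, or {\em clock}, is generated when first required and is then stored.
\item The endpoints of these arrows become pending, unless they have already been opened.
\end{enumerate}
The job is {\em complete} when no pending node precedes the first opened node with a marked block or, if there is no such node, when nothing is pending. All opened and pending nodes are fired, and the first unopened needed node is always pending. Hence the job is complete exactly when all needed nodes have been opened, and its output can then be read off.

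All jobs run simultaneously for $\La$ rounds, sharing out the supply by prefix sums. If the supply runs out, further members are generated sequentially from their definition. A job that is incomplete after $\La$ rounds is continued until it is complete. We call these two actions {\em repairs}. A member of the supply is assigned before the jobs inspect it, and it is used only once. The jobs therefore behave exactly as if every node had its own independent block. In particular, they are independent and their outputs have the correct distributions, for any $b$, $b'$ and $U$.

\begin{lemma}\label{lem:job}
Suppose $\mu<1$. In the first $\La$ rounds every job takes at most $\La U$ members of the supply, and an avalanche job takes at most $1/(1-\mu)$ on average. A job is incomplete after these rounds with probability at most $e^{-p(b)U}+N\delta\mu^{\La-1}$.
\end{lemma}

\begin{proof}
The bound $\La U$ is immediate. Reveal all upper nodes and their blocks in the order $\prec$. When a non-root node $\gamma$ has just been reached, the arrow paths from the top to $\gamma$ are known, and so is whether $\gamma$ is needed. Its block is still fresh. As in Lemma~\ref{lem:tree}, the unread upper children of $\gamma$ and of its ancestors form an independent Poisson process on $V\times(b,b')$. The conditional mean number of arrows leaving $\gamma$ is therefore $\delta r(b)=\mu$.

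It follows that the mean number of paths of $k\geq1$ arrows from the top is $\mu^k$ in an avalanche job, and at most $N\delta\mu^{k-1}$ in either kind of job. Every opened node is the top or the end of such a path, which gives the bound $\sum_{k\geq0}\mu^k$.

More than $U$ non-root nodes are needed only if the first $U$ of them have unmarked blocks. This has probability at most $(1-p(b))^U$. Otherwise every pending needed node is opened in each round, because needed nodes precede all other fired nodes. The job is then complete after $\La$ rounds unless there is a path of $\La$ arrows.
\end{proof}

\subsection{Choosing the levels}

The algorithm maintains a level $b_j$, a {\em pool} of $n_j$ stopped $b_j$-avalanches at $e$, and $\La$ stopped traces at level $b_j$. Write $p_j=p(b_j)$, and set
\[
J=5\La^2,\qquad \theta=1-2\ep,\qquad K_j=\La^8e^{20\ep^2(J-j)},\qquad p_{-1}=\hat p_{-1}=\frac1{2T}.
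\]
For $0\leq j\leq J$ we have $\La^8\leq K_j\leq e^{100}\La^8$. Initially $b_0=0$, the traces are empty, and the pool consists of $n_0=\lceil K_0/\hat p_{-1}\rceil=\ord(T\La^8)$ single nodes with independent marks. As long as $j<J$ and $b_j<\La$, stage $j$ does the following.
\begin{enumerate}
\item Remove the first $\lceil\ep^2n_j\rceil$ members of the pool as a {\em test}. Let $\hat p_j$ be the fraction of them that are marked, or $1/T$ if that is larger.
\item Put $b_{j+1}=b_j+\delta_j$, where $\delta_0=\ep/\Delta$ and, for $j\geq1$,
\[
\delta_j=\begin{cases}\theta\,\delta_{j-1}&\text{if }\log(\hat p_j/\hat p_{j-1})>\ep,\\ \delta_{j-1}/\theta&\text{otherwise.}\end{cases}
\]
\item Using the rest of the pool as the supply, run the $\La$ trace jobs and $n_{j+1}=\lceil K_{j+1}/\hat p_j\rceil$ avalanche jobs from $b_j$ to $b_{j+1}$, with cap $U_j=\lceil2\La/\hat p_j\rceil$. The outputs of the avalanche jobs form the next pool.
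\end{enumerate}
After the last stage, any trace that is still unmarked is continued up to its first mark by conditional dynamics, with the thresholds raised to at least the final level. The algorithm then takes the first of the $\La$ stopped traces that has length at least $T$ and outputs its first $T$ entries. If there is none, it generates a new trace sequentially. These two sequential actions also count as repairs.

The levels, pool sizes and caps depend only on the tests, and the tested avalanches are discarded. By induction and Sec.~\ref{sec:paste}, given the earlier tests, the members of the pool and the traces are independent and have their correct distributions at level $b_j$. The final choice among the traces depends only on the positions of their first marks, which are independent of the sites and values. Hence the output is always exact.

Call test $j$ {\em accurate} if $|\log(\hat p_j/p_j)|\leq\ep^2$, and put $\mu_j=\delta_jr(b_j)$. Note that $\delta_j\leq2\La$ always, since $\delta_{j-1}\leq b_j<\La$ for $j\geq1$.

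\begin{lemma}\label{lem:levels}
If stage $j$ is executed and tests $0,\ldots,j$ are accurate, then
\begin{equation}\label{eq:levels}
\mu_j\leq2\ep,\qquad \frac1{1-\mu_j}\leq e^{10\ep^2}\frac{p_j}{p_{j-1}},\qquad j\leq\tfrac92\La^2 .
\end{equation}
\end{lemma}

\begin{proof}
For $j=0$ this follows from $r(0)\leq\Delta$ and $p_0/p_{-1}=2$. Let $j\geq1$ and put $\rho=p_j/p_{j-1}-1$. Equation~(\ref{eq:tangent}), applied with $(b,s)=(b_j,b_{j-1})$ and with $(b,s)=(b_{j-1},b_j)$, gives
\begin{equation}\label{eq:two}
\mu_j\leq\frac{\delta_j}{\delta_{j-1}}\,\rho,\qquad \rho\leq\frac{\mu_{j-1}}{1-\mu_{j-1}} .
\end{equation}
If $\delta$ decreases at stage $j$, then $\mu_j\leq\theta\cdot2\ep/(1-2\ep)=2\ep$ by induction. If it increases, then $\log(1+\rho)\leq\ep+2\ep^2$, so that $\mu_j\leq(e^{\ep+2\ep^2}-1)/\theta\leq2\ep$ for $\ep\leq1/10$.

In both cases $\rho\geq\theta\mu_j$, and therefore $\log(1+\rho)\geq\theta\mu_j-\mu_j^2/2\geq\mu_j-6\ep^2$. On the other hand, $-\log(1-\mu_j)\leq\mu_j+\mu_j^2\leq\mu_j+4\ep^2$. This proves the second bound.

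A decrease at stage $i$ implies $\log(p_i/p_{i-1})\geq\ep-2\ep^2\geq\ep/2$. Since $\log p$ grows by at most $\log T\leq\La$ in all, there are at most $2\La^2$ decreases. If the increases outnumber the decreases by $g\geq0$, then $2\La\geq\delta_j\geq(\ep/\Delta)e^{2\ep g}$. Hence $g\leq\frac12\La\log(2\La^2\Delta)\leq\La^2/2$, and the third bound follows.
\end{proof}

The second bound is what controls the work. The mean consumption of a job is bounded, up to a factor $e^{10\ep^2}$, by a ratio that telescopes, and there are only $\ord(\ep^{-2})$ stages.

\subsection{Time and work}

We show that, with high probability, all tests are accurate and no repair occurs. We use the Chernoff bound in the following form. For a sum of independent variables in $[0,H]$ with mean at most $A$, and $0<x\leq1$, the sum exceeds $(1+x)A$ with probability at most $e^{-x^2A/3H}$. If the mean equals $A$, the same bound holds for falling below $(1-x)A$.

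{\em Tests.} Condition on the earlier tests and suppose they are accurate. Then $n_jp_j\geq K_jp_{j-1}/\hat p_{j-1}\geq\La^8/2$, so test $j$ contains on average at least $\La^6/2$ marked members. A relative error of at most $\ep^2/2$ makes it accurate. It therefore fails to be accurate with probability at most $2e^{-\La^2/24}$.

{\em Incomplete jobs.} Now condition on tests $0,\ldots,j$ and suppose they are accurate. Then $p_jU_j\geq\La$. By Lemmas~\ref{lem:job} and~\ref{lem:levels}, each job of stage $j$ is incomplete with probability at most $e^{-\La}+2N\La(2\ep)^{\La-1}\leq2e^{-\La}$. There are at most $n_0+\La$ jobs.

{\em The supply.} We have $n_{j+1}/U_j\geq\La^7/3$. Apply the Chernoff bound with $H=\La U_j$ and $x=\ep^2$. Except with probability $e^{-\La^2/9}$, the avalanche jobs take at most $(1+\ep^2)n_{j+1}/(1-\mu_j)$ members in their $\La$ rounds. The trace jobs take at most $\La^2U_j\leq\ep^2n_{j+1}$. Using Eq.~(\ref{eq:levels}), then $n_{j+1}\leq e^{\ep^2}K_{j+1}/\hat p_j$ and the accuracy of the tests, the total is at most
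\[
\frac{(1+2\ep^2)\,n_{j+1}}{1-\mu_j}\leq e^{12\ep^2}\frac{p_j}{p_{j-1}}\,n_{j+1}\leq e^{15\ep^2}\frac{K_{j+1}}{\hat p_{j-1}}\leq e^{-5\ep^2}n_j .
\]
This is less than the size of the supply, which is at least $(1-2\ep^2)n_j$.

{\em The final step.} If all tests are accurate, Lemma~\ref{lem:levels} shows that fewer than $J$ stages are executed, so the final level is at least $\La$. The first mark of a trace comes after $T$ steps on average. By Eq.~(\ref{eq:tail}), a trace is unmarked at such a level with probability at most $Te^{-\La}$. A trace stopped at its first mark has length at least $T$ with probability $(1-1/T)^{T-1}\geq1/e$. All $\La$ traces are therefore too short with probability at most $(1-1/e)^\La$.

Suppose now that there are no repairs. Entries are never copied into two outputs, so at every stage the pool and the traces have total length at most $n_0$. The blocks of the opened nodes thus have ranges of total size at most $\Delta n_0$. An arrow increases the depth in the tree by at most one, so all opened and pending nodes have depth at most $\La$. Each site in a range therefore calls for at most $\La+1$ clocks, and each trace job calls for $N$ more at its root. In all, $(N+\Delta T)\La^{\ord(1)}$ clocks are used. A fresh clock has on average at most $2\La$ points, and it has more than $10\La$ with probability at most $e^{-\La}$.

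Represent a node by the list of levels on the path to it from the top. The order $\prec$ is the lexicographic order of these lists, and two lists can be compared in constant time by $\ord(\La^2)$ processors. A round consists of generating clocks and of a bounded number of sorts and prefix sums, which select the nodes to open, distribute the supply, match requests with stored clocks, and remove duplicates. It takes time $\ord(\La)$ and work $(N+\Delta T)\La^{\ord(1)}$. The same holds for a test and for concatenating the blocks. There are $\ord(\La^2)$ stages of $\La$ rounds, so the total time is $\ord(\La^4)$.

The exceptional probabilities sum to at most $(N+\Delta T)\La^{\ord(1)}e^{-\La}+(1-1/e)^\La$. Since $\Delta\leq N$, this is at most $(NT)^{-a}$ when $C$ is large. Lemma~\ref{lem:cond} converts the trace into a history within the same bounds. This proves Theorem~\ref{th:work}.

\section{Sequential Bak-Sneppen dynamics and P-completeness}
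\label{sec:pc}

Both algorithms choose the random numbers themselves, including the initial values. This section shows what happens when these numbers are prescribed. We return to values in $[0,1]$.

\subsection{Prescribed initial values}

Theorem~\ref{th:log} is unlikely to extend to arbitrary initial configurations.

\begin{proposition}
Suppose that histories on arbitrary graphs, started from prescribed rational initial values, can be sampled within total variation distance $1/10$ in polylogarithmic time with polynomially many processors. Then every problem in {\bf P} has a bounded-error randomized algorithm with such time and processor bounds.
\end{proposition}

\begin{proof}
The lexicographically first maximal independent set of a graph on $\{1,\ldots,N\}$ is formed by repeatedly choosing the least remaining vertex and deleting it and its neighbors. Deciding whether a given vertex belongs to this set is P-complete~\cite{Cook,GHR}. Give vertex $i$ the initial value $i/(10N^3)$ and take $T=N$. At most $N^2$ new values are drawn, so with probability at least $9/10$ all of them exceed all the initial values. In that case the vertices that are selected while holding their initial values are exactly the members of the set. The sampler thus gives the right answer with probability at least $4/5$.
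\end{proof}

\subsection{P-completeness of standard dynamics in one dimension}

In the STANDARD BAK SNEPPEN problem on a ring, the input consists of rational initial values and one triple of new values for each step. The triple is written, from left to right, on the selected site and its two neighbors. The question is whether a given site has a value below a given bound after the last step. Ties may be broken by position, and none arises below. Machta and Li proved the corresponding problem P-complete for $d>1$ and left $d=1$ open~\cite{MaLi}. Like their gadgets for conditional dynamics, our construction uses the global search for the minimum to carry information between distant sites.

\begin{theorem}
The one-dimensional STANDARD BAK SNEPPEN problem is P-complete.
\end{theorem}

\begin{proof}
Direct simulation shows that the problem is in {\bf P}. We reduce from the P-complete circuit value problem for NOR gates~\cite{GHR}. The gates $g=1,\ldots,n$ are in topological order and have at most two inputs. A gate without inputs has the value TRUE. The output of the circuit is a wire from gate $n$ to a further gate $n+1$, which is never evaluated.

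A {\em cell} is a block of nine sites, numbered $-4,\ldots,4$. Each wire has its own cell and two dummy cells. Choose disjoint intervals $I_g^1<I_g^2<I_g^3<I_g^4$ in $(0,1)$, all lying below those of gate $g+1$. The initial values equal $1$, with the following exceptions, which are all distinct.
\begin{itemize}
\item The cell of a wire entering gate $g$ has a value in $I_g^1$ at site $2$ and a value in $I_g^3$ at site $-2$.
\item If $q$ wires leave gate $g$, their $3q$ cells have values in $I_g^2$ at site $0$. These increase in the order wire, dummy, dummy, wire, dummy, dummy, and so on.
\end{itemize}
A gate with $i$ inputs and $q$ outgoing wires is evaluated in $2m$ steps, where $m=i+3q$. For $j\leq m$, step $j$ uses the triple $(y_j,1,1)$ if $j\equiv1\pmod3$ and $(1,1,y_j)$ otherwise, where the $y_j\in I_g^4$ are distinct. The last $m$ steps use $(1,1,1)$.

We claim that three things hold just before gate $g$ is evaluated. First, no value from the intervals of an earlier gate remains. Second, the three cells of every wire leaving gate $g$ or a later gate are untouched. Third, in the cell of each wire from an earlier gate to gate $g$ or a later one, a single value differs from $1$. It is the initial value at site $2$ if the wire is TRUE, and the initial value at site $-2$ if it is FALSE.

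The claim is clear for $g=1$. Assume it for $g$, and let $k\in\{0,1,2\}$ be the number of TRUE inputs of gate $g$. Exactly $m$ values lie below $I_g^4$, and they are in $m$ different cells. The first $m$ steps select them in the following order: the $k$ TRUE inputs, the $3q$ central sites, and the FALSE inputs. The cells of the outgoing wires are thus visited at steps $k+1,k+4,\ldots$. Each receives a value $y_j$ at site $-1$ if $k=0$, and at site $1$ if $k\neq0$.

The last $m$ steps select and erase the values $y_j$. No step affects more than one cell. In the cell of an outgoing wire, the step also erases site $-2$ if $k=0$, and site $2$ otherwise. The outgoing wires therefore carry the NOR of the inputs, and the claim holds for $g+1$.

After gate $n$, site $2$ of the output cell has a value below $1$ exactly when the circuit evaluates to TRUE. All values can be taken to be fractions with a common denominator of polynomial size, and the instance can be computed in logarithmic space.
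\end{proof}

\section{Conclusions}
\label{sec:conc}

From the random initial conditions~(\ref{eq:init}), Bak-Sneppen histories can be sampled exactly in expected parallel time $\ord(\log T)$ on every finite graph. This establishes the exponential speed-up proposed by Machta and Li and improves on their estimate of $\log^2T$. It says nothing about the running time of their particular algorithm. The proof uses only the nesting of avalanches and the lack of memory of the unselected values, so the result does not depend on the dimension or on the critical exponents. On periodic lattices, polylogarithmic time can be achieved, with high probability, at only a polylogarithmic cost in work.

Several questions remain. We have not shown that logarithmic time is necessary. We do not know whether logarithmic time and nearly linear work can be had together, or whether polylogarithmic time and nearly linear work are possible without translation invariance. Finally, the hardness of sampling from a prescribed configuration was shown only for general graphs, and we have not settled that problem on the ring.

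\end{document}
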